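\documentclass[12pt,leqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\erf}{\operatorname{erf}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Checkpoints of SGD with momentum]{Joint laws of checkpoints of SGD with momentum and underdamped Langevin diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
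A single iterate of noised stochastic gradient descent with momentum is known to be close in law to the underdamped Langevin diffusion. We determine which sets of iterates are jointly close to it in total variation. For gradient noise with more than two moments, the whole run is close to the diffusion plus an explicit independent Gaussian noise in the position. Of the $n$ positions computed over a fixed time, $o(n^{4/5})$ and no more can be kept without revealing this noise. For equally spaced iterates we find the exact limit of the distance. Its form changes when the tail index of the gradient noise drops below $5/3$.

\medskip\noindent\textbf{Keywords}: SGD with momentum, underdamped Langevin diffusion, total variation distance, thinning, heavy tails.

\noindent\textbf{MSC2020 subject classification}: 60H35, 60J60, 60G30, 62B15.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

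Suppose that $f(x)=\E F(x,\xi)$ is to be minimized over $\R^d$, and that only samples of $\xi$ are available. Noised stochastic gradient descent with momentum (SGDm) updates a momentum and a position by
\begin{equation}\label{sgdm}
\left\{\begin{aligned}
m_k&=m_{k-1}-\gamma\eta_km_{k-1}-\frac{\eta_k}N\sum_{i=1}^N\nabla F(x_{k-1},\xi_k^i)+\beta\sqrt{\eta_k}\,\zeta_k,\\
x_k&=x_{k-1}+\eta_km_{k-1},\qquad k\ge1.
\end{aligned}\right.
\end{equation}
Here $\gamma,\beta>0$, the $\eta_k$ are step sizes, the $\xi_k^i$ are copies of $\xi$, the $\zeta_k$ are standard Gaussian vectors, and all these random variables are independent. With $t_k=\eta_1+\dots+\eta_k$, the $k$-th iterate corresponds to the value at time $t_k$ of the underdamped Langevin diffusion
\begin{equation}\label{uld}
\dd M_t=-\gamma M_t\dd t-\nabla f(X_t)\dd t+\beta\dd B_t,\qquad \dd X_t=M_t\dd t .
\end{equation}

Guillin, Wang, Xu and Yang \cite{GWXY} bounded the distance between the laws of $(m_n,x_n)$ and $(M_{t_n},X_{t_n})$, uniformly in time. A user of the algorithm, however, stores many positions, which we call \emph{checkpoints}, and computes averages, correlations and stopping decisions from them. This leads to the following question.
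\begin{quote}
For which sets $S$ of iterations is the joint law of $(x_k)_{k\in S}$ close in total variation to that of $(X_{t_k})_{k\in S}$?
\end{quote}
For such a set, the checkpoints can be coupled to equal exact observations of the diffusion, all at once, with high probability. We give a necessary and sufficient condition, and we identify the law of the run when it fails.

\subsection{Literature Review}
The total variation bound in \cite{GWXY} is of order $d^4(\sqrt{\eta_n}+N^{-1/2})$. It assumes four moments of the gradient noise, bounds on $\nabla^2F$ and $\nabla^3F$, and large friction. Sharper estimates for stochastic gradient kinetic samplers, concerning the bias and the error of time averages, appear in \cite{PW,YZ}. For schemes that integrate $\dd X=M\dd t$ exactly, Girsanov's theorem compares whole paths \cite{Leh24,ZCLBE}. It does not apply directly to \eqref{sgdm}, whose position update contains no fresh noise.

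For elliptic diffusions, the statistical equivalence with the Euler scheme is studied in \cite{MN,GL}. The closest work on thinned chains is that of Konakov, Mammen and Woerner \cite{KMW}. They take $K$ observations, $\ell$ steps apart, of a scalar Markov chain with an elliptic diffusion limit. They prove convergence of the joint law in total variation when $K/\ell\to0$. If third moments vanish, $K/\ell^2\to0$ suffices under a further condition on the step size.

In the degenerate case, the Euler scheme is known to give incorrect covariances for second differences of the position, which biases estimators \cite{Glo,PSW}. For an integrated random walk observed every $\ell$ steps, these covariances go back to Working \cite{Wor}; their relative error is of order $\ell^{-2}$. Ferretti et al.\ \cite{FCMWG} recover this for linear Langevin equations by repeated decimation, and they find linear diffusions with position noise among the fixed points of that operation. These covariance computations underlie our constants. We know of no earlier total variation criterion for the checkpoints of \eqref{sgdm}, even with exact gradients.

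\subsection{Contributions and Methods}
(1) The whole run is close in total variation to $(X_{t_k}+R_{t_k})_k$. Here $R$ is an independent Gaussian process that does not depend on $f$ and behaves locally like $\beta\eta/\sqrt6$ times a Brownian motion. No other constant works. With four moments the error is of order $(d\sum\eta_k^2)^{1/2}$, so square summable steps allow an infinite run. We need no regularity of $\nabla F(\cdot,\xi)$ and no condition on the friction.

(2) If $\ell_1,\ell_2,\dots$ are the numbers of steps between successive checkpoints, their distance to the diffusion \eqref{uld} is controlled from above and below by
\[
\Theta=\ell_1^{-4}+\sum_{j\ge1}(\ell_j\ell_{j+1})^{-2}.
\]
Out of $n$ steps covering a fixed time, one can therefore keep $o(n^{4/5})$ positions. If each is stored with its successor, which amounts to storing the momentum, the number drops to $o(n^{2/3})$. Both orders are optimal.

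(3) For $K$ checkpoints $\ell$ steps apart, the distance is asymptotically $\erf(\sqrt{dK}/(4\ell^2))$. This formula involves neither $f$, $\gamma$, $\beta$ nor $N$. It holds as soon as the gradient noise has a moment of order $q>5/3$, so the variance may be infinite. For additive noise of tail index $\alpha<5/3$, the threshold moves to $K\asymp n^{2-2/\alpha}\log n$ and the limit has the form $1-\mathrm e^{-\lambda}$.

(4) The checkpoints do not form a Markov chain, so we cannot compare transition kernels. We instead apply an invertible map that subtracts a prediction of the drift from the changes of slope. What remains is nearly Gaussian, with a covariance given by an integral for the diffusion and by its trapezoidal approximation for SGDm. The error of the trapezoidal rule produces the constant $1/6$. To remove $R$ at the checkpoints, we interpolate it by a spline and absorb the spline into the driving noise.

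\subsection{Structure of the Paper}
Section~\ref{s:main} contains the assumptions and results. Section~\ref{s:aux} states the auxiliary lemmas, from which Section~\ref{s:proofs} derives the results. Appendix~\ref{a:A} collects facts on Gaussian laws and on one tridiagonal matrix. Appendix~\ref{a:B} proves the auxiliary lemmas.

\section{Preliminary and Main Results}\label{s:main}

\subsection{Notations and Assumptions}
We write $\tv(U,V)=\sup_A|\PP(U\in A)-\PP(V\in A)|$, and use the same notation for laws. For a $K\times K$ matrix $\Sigma$, let $\cN(\Sigma)$ be the centered Gaussian law on $\R^K\otimes\R^d$ with covariance $\Sigma\otimes I_d$. Put
\[
y_k=(m_k,x_k),\qquad Y_t=(M_t,X_t),\qquad b(m,x)=-\gamma m-\nabla f(x).
\]
The diffusion starts at a point $\bar y=(\bar m,\bar x)$. The algorithm starts with half a step of noise:
\begin{equation}\label{start}
x_0=\bar x,\qquad m_0=\bar m+\beta\sqrt{\eta_0}\,\zeta_0,\qquad \eta_0:=\eta_1/2 .
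\end{equation}
Without it, $x_1$ would be deterministic and the whole run trivially singular to the diffusion. We set $y_{-1}=\bar y$ and let $\cF_k$ be generated by the $\zeta_j$ and $\xi_j^i$ with $j\le k$. Note that $x_k$ is $\cF_{k-1}$-measurable.

\begin{assumption}\label{A1}
The function $f$ is nonnegative. For some $L>0$, its gradient is $L$-Lipschitz, $f(0)+|\nabla f(0)|\le L$, and $\langle x,\nabla f(x)\rangle\ge|x|^2/L-L$ for all $x$.
\end{assumption}

\begin{assumption}\label{A2}
The map $\nabla F$ is measurable. For some $q>1$ and $A_0>0$, and all $x$,
\[
\E\nabla F(x,\xi)=\nabla f(x),\qquad \E|\nabla F(x,\xi)-\nabla f(x)|^q\le A_0^q .
\]
\end{assumption}

\begin{assumption}\label{A3}
For some $\omega\ge0$ and all $k\ge1$, $0\le\eta_k-\eta_{k+1}\le\omega\eta_{k+1}^2$.
\end{assumption}

These follow from Assumptions 1--3 of \cite{GWXY}. Assumption~\ref{A3} gives
\begin{equation}\label{steps}
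\eta_k\le\eta_i\le\mathrm e^{\omega(t_k-t_i)}\eta_k,\qquad 1\le i\le k .
\end{equation}
Let $\eta(t)=\eta_k$ on $[t_{k-1},t_k)$, and let $W$ be a Brownian motion in $\R^d$ independent of $B$. For $\kappa\ge0$, define the position noise $R$ by
\begin{equation}\label{R}
\dd R_t=-R_t\dd t+\kappa\beta\,\eta(t)\dd W_t,\qquad R_0=0 .
\end{equation}
For $1\le n\le\infty$, our error term is
\[
\cE_n=\sqrt D\,\sigma_n+\sum_{k=1}^n\Big(\frac{\eta_k}N\Big)^{q/2},\qquad\text{where}\quad D=d+|\bar y|^2,\quad \sigma_n^2=\eta_1+\sum_{k=1}^n\eta_k^2 .
\]

A \emph{schedule} is a set $S=\{n_1<n_2<\cdots\}$ of $K\le\infty$ positive integers. Put $n_0=0$, $\ell_j=n_j-n_{j-1}$, $\ell_0=\ell_1$, and
\[
w_j=\frac1{\ell_j\ell_{j+1}},\qquad \Theta(S)=\sum_{0\le j<K}w_j^2,\qquad \TV(S)=\tv(x_S,X_S),
\]
where $x_S=(x_k)_{k\in S}$ and $X_S=(X_{t_k})_{k\in S}$. The vector $R_S$ is defined in the same way.

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\gamma,\beta,L,A_0,q,\omega,\kappa$. Constants $c_*,C_*$ may also depend on $f$, $d$ and $\bar y$. None depends on $N$, on the schedule, or otherwise on the steps, unless we say so.

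\subsection{Main Results}
Since $m_k=(x_{k+1}-x_k)/\eta_{k+1}$, the positions determine the whole run. The first theorem describes their law.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1}--\ref{A3} hold with $q\ge2$, and let $\eta_1\le c$. Let $S$ consist of all integers $1\le k\le n$, where $n\le\infty$. If $\kappa=1/\sqrt6$, then
\[
\tv(x_S,X_S+R_S)\le C\cE_n .
\]
For every other $\kappa\ge0$, this distance is at least $1-\mathrm e^{-cdn}-C\cE_n$.
\end{theorem}

The second theorem answers the question of the introduction.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1}--\ref{A3} hold with $q\ge2$, and let $\eta_1\le c$. For every schedule $S$, with $n=\sup S$ and $\Theta=\Theta(S)$,
\[
\frac{\sqrt\Theta}{C_*+\sqrt\Theta}-C_*\cE_n\ \le\ \TV(S)\ \le\ C\big(\sqrt{d\,\Theta}+\cE_n\big).
\]
The fraction is read as $1$ when $\Theta=\infty$.
\end{theorem}

We obtain exact limits for constant steps $\eta$ and equally spaced checkpoints, along any sequence with
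\begin{equation}\label{regime}
S=\{\ell,2\ell,\dots,K\ell\},\qquad n=K\ell,\qquad K\to\infty,\qquad n\eta\to T\in(0,\infty).
\end{equation}
In this regime $d$, $N$, $\bar y$, $F$, $T$ and the law of $\xi$ are fixed, and all constants may depend on them. Our model for very heavy tails is additive noise.

\begin{assumption}\label{A4}
$F(x,\xi)=f(x)-\langle x,\xi\rangle$, where $\E\xi=0$ and $\PP(|\xi|>r)\sim Ar^{-\alpha}$ as $r\to\infty$, with $A>0$ and $1<\alpha\le5/3$.
\end{assumption}

Under this assumption, set
\begin{gather*}
\lambda_n=c_\alpha A\,(Nn)^{1-\alpha}\Big(\frac{TK}{2\beta^2\log K}\Big)^{\alpha/2},\\
c_\alpha=\int_0^1\big(\sqrt3-6(\sqrt3-1)u(1-u)\big)^{\alpha/2}\dd u .
\end{gather*}

\begin{theorem}\label{T3}
Let Assumption \ref{A1} hold, and consider the regime \eqref{regime}. The algorithm may start from \eqref{start} or from $y_0=\bar y$.

\textup{(i)} Let Assumption \ref{A2} hold with $q>5/3$, or Assumption \ref{A4} with $\alpha=5/3$. If $\sqrt{dK}/(4\ell^2)\to z\in[0,\infty]$, then
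\[
\TV(S)\to\erf(z)=\frac2{\sqrt\pi}\int_0^z\mathrm e^{-u^2}\dd u .
\]

\textup{(ii)} Let Assumption \ref{A4} hold with $\alpha<5/3$. If $\lambda_n\to\lambda\in[0,\infty]$, then
\[
\TV(S)\to1-\mathrm e^{-\lambda}.
\]

\textup{(iii)} Let Assumption \ref{A2} hold with $q\le5/3$. If $K=o(n^{2-2/q})$, then $\TV(S)\to0$.
\end{theorem}

Theorem~\ref{T2} has the following consequences for constant and for decreasing steps.

\begin{corollary}\label{C1}
Let Assumptions \ref{A1} and \ref{A2} hold with $q>2$. Take $\eta=T/n$ and schedules $S_n\subset\{1,\dots,n\}$, and let $n\to\infty$ with everything else fixed. Then $\TV(S_n)\to0$ if and only if $\Theta(S_n)\to0$. Such schedules with $K_n$ checkpoints exist if and only if $K_n=o(n^{4/5})$. Such schedules made of $K_n$ disjoint pairs $\{k,k+1\}$ exist if and only if $K_n=o(n^{2/3})$.
\end{corollary}

\begin{corollary}\label{C2}
Let Assumptions \ref{A1} and \ref{A2} hold with $q\ge4$. Take $\eta_k=(k_0+k)^{-\nu}$ with $1/2<\nu\le1$, and the infinite schedule $S=\{\lfloor\ell j^p\rfloor:j\ge1\}$ with $p\ge1$. As $k_0,\ell\to\infty$, $\TV(S)$ tends to $0$ if $p>5/4$ and to $1$ if $p\le5/4$.
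\end{corollary}

\begin{remark}
For fixed $d$ and $N$, no process that is constructed without knowledge of the gradient noise can improve the order $(\sum\eta_k^2)^{1/2}$ in Theorem~\ref{T1}. To see this, compare exact gradients with additive standard Gaussian gradient noise. The vectors $m_k-m_{k-1}-\eta_kb(y_{k-1})$, $1\le k<n$, are functions of $x_1,\dots,x_n$. They are independent Gaussian vectors in both cases, with variance ratio $1+\eta_k/(N\beta^2)$. By \eqref{G2}, the distance between the two runs is at least $\frac1{100}\min\{1,(N\beta^2)^{-1}(d\sum_{1\le k<n}\eta_k^2)^{1/2}\}$. In particular, with constant steps a bound for the whole run cannot be uniform in time, unlike the bound of \cite{GWXY} for one iterate.
\end{remark}

\section{Auxiliary Lemmas}\label{s:aux}

The lemmas of this section are proved in Appendix~\ref{a:B}. Throughout, Assumptions \ref{A1} and \ref{A3} hold and $\eta_1\le c\le1/4$.

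\subsection{Moments Estimates}

\begin{lemma}\label{L:mom}
\textup{(i)} We have $\E|Y_t|^2\le CD$, and $\E|Y_t-Y_s|^2\le CD|t-s|$ for $|t-s|\le1$.

\textup{(ii)} From any starting point $y$, $\E_y|Y_t|^4\le C_*(1+|y|^4)$. If $|\psi_1|,|\psi_2|\le1+|\cdot|^2$, then
$|\operatorname{Cov}(\psi_1(Y_s),\psi_2(Y_t))|\le C_*\mathrm e^{-c_*|t-s|}$.

\textup{(iii)} Under Assumption \ref{A2} with $q\ge2$, we have $\E|y_k|^2\le CD$ and $\E|m_k-m_{k-1}|^2\le CD\eta_k$ for $k\ge0$.
\end{lemma}

\subsection{Auxiliary Lemmas for Changes of Slope}
Fix a finite schedule, and put $n=n_K$. Integrals without limits run over $[0,t_n]$. Let $s_j=t_{n_j}$, and call $[s_{j-1},s_j]$ the $j$-th \emph{gap}. Define
\[
\delta_j=s_j-s_{j-1},\qquad \tau_j=\delta_j+\delta_{j+1},\qquad e_j=\sum_{n_{j-1}<k\le n_j}\eta_k^2,
\]
with $\delta_0=e_0=s_{-1}=0$. Then $\sum_je_j\le\sigma_n^2$, and the Cauchy--Schwarz inequality gives
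\begin{equation}\label{CS}
\delta_j^2\le\ell_je_j .
\end{equation}
For $0\le j<K$, let $\phi_j$ be affine on each gap with $\phi_j(s_i)=\mathbf 1_{\{i=j\}}$. Its support has length $\tau_j$. For $0\le k\le n$, put $a_k=\sqrt{\eta_k}\,(\phi_j(t_k))_{0\le j<K}\in\R^K$. In particular, $a_n=0$.

Given $z=(z_1,\dots,z_K)\in(\R^d)^K$, set $z_0=\bar x$ and define the slopes and their changes by
\[
v_0=\bar m,\qquad v_j=(z_j-z_{j-1})/\delta_j,\qquad \Delta_jz=v_{j+1}-v_j .
\]
For $z=R_S$ we use $z_0=v_0=0$ instead, so that $\Delta_j(X_S+R_S)=\Delta_jX_S+\Delta_jR_S$. The predicted drift is $\hat b(t)=b(v_j,z_j)$ for $t\in[s_j,s_{j+1})$, and the residuals are
\[
\Psi_j(z)=\beta^{-1}\Big(\Delta_jz-\int\phi_j\hat b\dd t\Big),\qquad 0\le j<K .
\]
The residual $\Psi_j(z)$ equals $z_{j+1}/(\beta\delta_{j+1})$ plus a continuous function of $z_1,\dots,z_j$. Hence $\Psi$ is a homeomorphism of $(\R^d)^K$, and it preserves total variation distances.

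\begin{lemma}\label{L:id}
For the diffusion and the position noise,
\begin{equation}\label{idX}
\beta^{-1}\Delta_jX_S=\int\phi_j\dd B+\beta^{-1}\int\phi_j\,b(Y_t)\dd t,\qquad \beta^{-1}\Delta_jR_S=P_j+Q_j,
\end{equation}
where $P_j=-\kappa\int\phi_j'\,\eta\dd W$ and $Q_j=-\beta^{-1}\int\phi_j\dd R$. For the algorithm,
\begin{equation}\label{idx}
\Psi(x_S)=\sum_{k=0}^{n-1}a_k\otimes(\zeta_k+U_k+u_k),
\end{equation}
where $U_0=0$, $u_0=-\beta^{-1}\sqrt{\eta_0}\,b(\bar y)$, and for $k\ge1$,
\begin{align*}
U_k&=\frac{\sqrt{\eta_k}}{\beta N}\sum_{i=1}^N\big(\nabla f(x_{k-1})-\nabla F(x_{k-1},\xi^i_k)\big),\\
u_k&=\frac1{\beta\sqrt{\eta_k}}\Big(\eta_kb(y_{k-1})-\frac12\int_{t_{k-1}}^{t_{k+1}}\hat b\dd t\Big).
\end{align*}
Each $u_k$ is $\cF_{k-1}$-measurable.
\end{lemma}

The vector $(\int\phi_j\dd B+P_j)_j$ has law $\cN(\Sigma_\kappa)$, where $\Sigma_\kappa$ is the tridiagonal matrix
\[
(\Sigma_\kappa)_{ij}=\int\big(\phi_i\phi_j+\kappa^2\eta^2\phi_i'\phi_j'\big)\dd t .
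\]
We write $\Sigma_\star$ for $\Sigma_{1/\sqrt6}$.

\begin{lemma}\label{L:cov}
\textup{(i)} We have $\Sigma_0\succeq\operatorname{diag}(\tau_j/6)$ and
\begin{equation}\label{trap}
\Sigma_\star=a_0a_0^\top+\sum_{k=1}^{n-1}\frac{\eta_k+\eta_{k+1}}{2\eta_k}\,a_ka_k^\top .
\end{equation}

\textup{(ii)} The function $\mathrm e^{2t}\E|R_t|^2$ is nondecreasing, and
\begin{gather}
\E|R_t-R_s|^2\le2(t-s)\int_s^t\E|R_r|^2\dd r+Cd\int_s^t\eta(r)^2\dd r,\qquad s\le t,\label{Rinc}\\
\int\E|R_t|^2\dd t+\sum_j\tau_j^{-1}\E|Q_j|^2\le Cd\sigma_n^2 .\label{Rsmall}
\end{gather}

\textup{(iii)} If $\kappa>0$ and $\delta_j,\delta_{j+1}\le1$, then $\E|P_j|^2\asymp d\,\tau_jw_j$.
\end{lemma}

\subsection{Auxiliary Lemmas for the Gradient Noise}
Call an adapted sequence $(\zeta_k,U_k)$ \emph{admissible} if $U_0=0$, $\E[U_k|\cF_{k-1}]=0$, and $\zeta_k$ is standard Gaussian and independent of $\cF_{k-1}\vee\sigma(U_k)$. The sequence in Lemma~\ref{L:id} is admissible.

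\begin{lemma}\label{L:ent}
Let $(\zeta_k,U_k)$ be admissible, with $\E[|U_k|^2|\cF_{k-1}]\le\varepsilon_k$ for constants $\varepsilon_k$. Let $u_k$ be $\cF_{k-1}$-measurable. Then
\[
\tv\big((\zeta_k+U_k+u_k)_{k<n},(\zeta_k)_{k<n}\big)\le\sum_{k<n}\PP(|U_k|>1)+\Big(\sum_{k<n}\big(\E|u_k|^2+2\varepsilon_k^2\big)\Big)^{1/2}.
\]
\end{lemma}

The next two lemmas concern the regime \eqref{regime} and the vector
\begin{equation}\label{O}
O=\sum_{k=0}^{n-1}a_k\otimes(\zeta_k+U_k).
\end{equation}
By \eqref{trap}, its Gaussian part $\sum_ka_k\otimes\zeta_k$ has law $\cN(\Sigma_\star)$.

\begin{lemma}\label{L:lind}
Let $(\zeta_k,U_k)$ be admissible, with $\E|U_k|^q\le C\eta^{q/2}$ for some $1<q<2$. Then $\tv(O,\sum_ka_k\otimes\zeta_k)\le CK^{q/2}n^{1-q}$.
\end{lemma}

\begin{lemma}\label{L:kick}
Let $\xi$ be as in Assumption \ref{A4}. Let the $U_k$, $k\ge1$, be independent copies of $\sqrt\eta\,(\beta N)^{-1}\sum_{i\le N}\xi^i$, independent of the $\zeta_k$. If $\lambda_n\to\lambda<\infty$, then $\tv(O,\cN(\Sigma_\star))\to1-\mathrm e^{-\lambda}$.
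\end{lemma}

\section{Proofs of the Main Results}\label{s:proofs}

The distance between two random sequences is the increasing limit of the distances between their initial segments. It therefore suffices to prove Theorems \ref{T1} and \ref{T2} for finite schedules.

\subsection{Proof of Theorem \ref{T1}}
\begin{proof}
Here $K=n$ and $s_j=t_j$. We show that, for every $\kappa\ge0$,
\begin{equation}\label{two}
\tv\big(\Psi(x_S),\cN(\Sigma_\star)\big)\le C\cE_n,\qquad \tv\big(\Psi(X_S+R_S),\cN(\Sigma_\kappa)\big)\le C\cE_n .
\end{equation}

For the algorithm, $\hat b$ equals $\hat b_k:=b(m_{k-1},x_k)$ on $[t_k,t_{k+1})$. For $k\ge1$,
\[
2\beta\sqrt{\eta_k}\,u_k=\eta_k\big(b(y_{k-1})-\hat b_{k-1}\big)+\eta_k\big(b(y_{k-1})-\hat b_k\big)+(\eta_k-\eta_{k+1})\hat b_k .
\]
The three terms have norms at most $\gamma\eta_k|m_{k-1}-m_{k-2}|$, $L\eta_k^2|m_{k-1}|$ and $\omega\eta_k^2|\hat b_k|$. Lemma~\ref{L:mom}(iii) and \eqref{steps} give $\E|u_k|^2\le CD\eta_k^2$. Also $|u_0|^2\le CD\eta_1$ and $\E[|U_k|^2|\cF_{k-1}]\le C\eta_k$. The Marcinkiewicz--Zygmund inequality in Hilbert space gives $\PP(|U_k|>1)\le\E|U_k|^q\le C(\eta_k/N)^{q/2}$. By \eqref{idx} and Lemma~\ref{L:ent}, $\Psi(x_S)$ is within $C\cE_n$ of $\sum_ka_k\otimes\zeta_k$.

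Now multiply the covariance of each $\zeta_k$, $k\ge1$, by $(\eta_k+\eta_{k+1})/(2\eta_k)$. This factor differs from $1$ by at most $\omega\eta_k$, so by \eqref{G2} the change costs at most $C\sqrt d\,\sigma_n$. By \eqref{trap}, the resulting law is $\cN(\Sigma_\star)$. This proves the first bound in \eqref{two}.

For $z=X_S+R_S$, identity \eqref{idX} gives
\[
\Psi_j(z)=\int\phi_j\,(\mathrm dB+u\dd t)+P_j+Q_j,\qquad u(t)=\beta^{-1}\big(b(Y_t)-\hat b(t)\big).
\]
On $[0,t_1)$ we have $|u(t)|\le C|Y_t-\bar y|$. On $[t_j,t_{j+1})$ with $j\ge1$,
\[
|u(t)|\le C\Big(\frac1{\eta_j}\int_{t_{j-1}}^{t_j}|M_t-M_s|\dd s+|X_t-X_{t_j}|+\frac{|R_{t_j}-R_{t_{j-1}}|}{\eta_j}+|R_{t_j}|\Big).
\]
Lemmas \ref{L:mom}(i) and \ref{L:cov}(ii) yield $\E|u(t)|^2\le CD\eta(t)+C\E|R_t|^2$, and hence $\E\int|u|^2\dd t\le CD\sigma_n^2$. By \eqref{G3}, deleting $u$ costs at most $C\sqrt D\sigma_n$. Next we condition on $W$ and apply \eqref{G1} to the Gaussian vector $(\int\phi_j\dd B)_j$. Since $\Sigma_0\succeq\operatorname{diag}(\tau_j/6)$, deleting the $Q_j$ costs at most $C(\sum_j\tau_j^{-1}\E|Q_j|^2)^{1/2}\le C\sqrt d\,\sigma_n$. What remains has law $\cN(\Sigma_\kappa)$. This proves \eqref{two} and the first assertion.

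Finally, $(\Sigma_\kappa)_{jj}=(\frac13+\kappa^2)\tau_j$. Under both $\cN(\Sigma_\kappa)$ and $\cN(\Sigma_\star)$, the scalar coordinates with even $j$ are independent. There are at least $dn/2$ of them, and their variance ratio is $\frac23+2\kappa^2$. If $\kappa^2\ne1/6$, the Hellinger affinity of the two marginals is at most $\mathrm e^{-cdn}$, so their distance is at least $1-\mathrm e^{-cdn}$. The second assertion follows from \eqref{two}.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}
\begin{proof}
Take $\kappa=1/\sqrt6$. By Theorem~\ref{T1}, it suffices to prove both bounds for $\tv(X_S+R_S,X_S)$. We may assume $\sigma_n\le1$, since they are trivial otherwise.

\emph{Upper bound.} Cut each gap longer than $1$ into pieces with lengths in $[1/4,1]$ by adding checkpoints. This does not decrease the distance. By \eqref{CS}, a new gap has $\ell_j^{-2}\le16e_j$, so $\Theta$ increases by at most $32\sigma_n^2$. We may thus assume $\delta_j\le1$ for all $j$.

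We construct a $C^1$ function that agrees with $R$ at the checkpoints. For $0\le j<K$, let $I_j$ be a longest gap adjacent to $s_j$, so that $|I_j|\ge\tau_j/2$. Put
\[
\chi_j(t)=-|t-s_j|\,\big(1-|t-s_j|/|I_j|\big)^2\,\mathbf 1_{I_j}(t).
\]
This function vanishes at every checkpoint, and $|\chi_j|,|\chi_j'|\le1$. Its derivative is continuous except for a jump of $-1$ at $s_j$. Its second derivative on $I_j$ satisfies $\int(\chi_j'')^2\dd t=4/|I_j|\le8/\tau_j$. Each gap carries at most two of these functions, so for any vectors $c_j$,
\begin{equation}\label{synth}
\int\Big|\sum_jc_j\chi_j''\Big|^2\dd t\le16\sum_j|c_j|^2/\tau_j .
\end{equation}
Let $\bar R$ be the piecewise affine interpolation of $R$ at $s_0,\dots,s_K$, and put
\[
h=\bar R+\sum_j(\Delta_jR_S)\chi_j .
\]
The jumps of the derivative cancel. Hence $h$ is $C^1$ and piecewise $C^2$, with $h(0)=h'(0)=0$, $h(s_j)=R_{s_j}$ and $h''=\beta\sum_j(P_j+Q_j)\chi_j''$.

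By \eqref{Rinc}, for $s,t$ in the $j$-th gap,
\[
\E|R_t-R_s|^2\le C\delta_j\Big(\int_{s_{j-1}}^{s_j}\E|R_r|^2\dd r+d\,e_j\Big).
\]
Together with \eqref{Rsmall}, this gives $\E\int(|\bar R|^2+|\bar R'|^2)\dd t\le Cd\sigma_n^2$. The Cauchy--Schwarz inequality gives $w_j\tau_j^2\le w_j(\ell_j+\ell_{j+1})(e_j+e_{j+1})\le2(e_j+e_{j+1})$. So Lemma~\ref{L:cov} implies $\sum_j\tau_j\E|\Delta_jR_S|^2\le Cd\sigma_n^2$, and therefore
\begin{equation}\label{hsmall}
\E\int(|h|^2+|h'|^2)\dd t\le Cd\sigma_n^2 .
\end{equation}

The process $(M+h',X+h)$ starts at $\bar y$ and solves \eqref{uld} with $B$ replaced by
\[
\tilde B_t=B_t+\int_0^tu\dd s+\int_0^t\sum_jP_j\chi_j''\dd s,
\]
where
\[
u=\sum_jQ_j\chi_j''+\beta^{-1}\big(b(M,X)-b(M+h',X+h)\big).
\]
Since $b$ is Lipschitz, the solution is a measurable function of the driving path. Thus $\tv(X_S+R_S,X_S)\le\tv(\tilde B,B)$. By \eqref{Rsmall}, \eqref{synth}, \eqref{hsmall} and \eqref{G3}, deleting $u$ from $\tilde B$ costs at most $C\sqrt d\,\sigma_n$.

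The remaining term is independent of $B$. It affects only the component of the white noise $\mathrm dB$ in the finite-dimensional span of the $\chi_j''$, where it changes the covariance from $I$ to some $I+\Gamma$. The covariance of $(P_j/\sqrt{\tau_j})_j$ is the tensor product of $I_d$ with a nonnegative definite tridiagonal matrix, whose diagonal entries are at most $Cw_j$. Its Hilbert--Schmidt norm is therefore at most $C\sqrt{d\Theta}$. By \eqref{synth}, also $\|\Gamma\|_{\rm HS}\le C\sqrt{d\Theta}$. Now \eqref{G2} gives the upper bound.

\emph{Lower bound.} By \eqref{CS}, the indices $j$ adjacent to a gap longer than $1$ contribute at most $2\sigma_n^2$ to $\Theta$. Let $J$ consist of the remaining indices of one parity, chosen so that
\[
\theta^2:=\sum_{j\in J}w_j^2\ge\Theta/2-\sigma_n^2 .
\]
If $\theta=0$ there is nothing to prove. The supports of the $\phi_j$, $j\in J$, have disjoint interiors and lengths at most $2$. Put $Z_j=\Delta_jX_S/(\beta\sqrt{\tau_j})$, and consider the statistic
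\[
\mathcal G(z)=\frac1\theta\sum_{j\in J}w_j\Big(\frac{|\Delta_jz|^2}{\beta^2\tau_j}-\E|Z_j|^2\Big),\qquad G=\mathcal G(X_S).
\]

We first show that $\E G^2\le C_*$. By \eqref{idX}, Lemma~\ref{L:mom}(ii) and the Markov property, $\E|Z_j|^4\le C_*$ and
\[
\E\big[|Z_j|^2\,\big|\,B_t,\ t\le s_{j-1}\big]=\frac d3+\sqrt{\tau_j}\,\psi_j(Y_{s_{j-1}}),\qquad|\psi_j|\le C_*(1+|\cdot|^2).
\]
The differences between the $|Z_j|^2$ and these conditional expectations are orthogonal for $j\in J$. They contribute at most $C_*$ to $\E G^2$. By Lemma~\ref{L:mom}(ii), the conditional expectations contribute at most
\[
\frac{C_*}{\theta^2}\sum_{i,j\in J}w_iw_j\sqrt{\tau_i\tau_j}\,\mathrm e^{-c_*|s_{i-1}-s_{j-1}|}\le\frac{C_*}{\theta^2}\sum_{i\in J}w_i^2\sum_{j\in J}\tau_j\,\mathrm e^{-c_*|s_{i-1}-s_{j-1}|}\le C_* .
\]

Next we add the position noise. With $\tilde P_j=P_j/\sqrt{\tau_j}$, put
\[
H=\frac1\theta\sum_{j\in J}w_j\big(2\langle Z_j,\tilde P_j\rangle+|\tilde P_j|^2\big).
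\]
The $\tilde P_j$, $j\in J$, are independent centered Gaussian vectors, independent of $B$. By Lemma~\ref{L:cov}(iii), $\mu:=\E[H|B]$ is a constant with $\mu\asymp d\theta$, and
\[
\E(H-\mu)^2\le C_*\theta^{-2}\sum_{j\in J}w_j^3\le C_*\theta .
\]
The terms containing $Q_j$ are bounded by the Cauchy--Schwarz inequality and \eqref{Rsmall}:
\begin{equation}\label{Qerr}
\E|\mathcal G(X_S+R_S)-G-H|\le C_*(\sigma_n+\sigma_n^2)\le C_*\sigma_n .
\end{equation}

For $\theta\ge1$, take $g(s)=\min\{1,(3s/\mu-1)_+\}$. Chebyshev's inequality gives
\[
\E g(G+H)-\E g(G)\ge1-C_1/\theta,
\]
where $C_1\ge1$ is a constant of type $C_*$. We use this test function when $\theta\ge2C_1$. When $\theta<2C_1$, we take $g(s)=\frac12\tanh(s/\rho)$ instead. Since $\tanh'(s)\ge1-s^2$ and $|\tanh''|\le1$, Taylor's formula gives
\[
\E g(G+H)-\E g(G)\ge\frac\mu{2\rho}\Big(1-\frac{\E G^2}{\rho^2}\Big)-\frac{\E H^2}{4\rho^2}\ge c_*\theta
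\]
for a large constant $\rho$, because $\E H^2\le C_*\theta$ in this range. In both cases $g$ has oscillation at most $1$ and Lipschitz constant at most $C_*$. With \eqref{Qerr}, we obtain
\[
\tv(X_S+R_S,X_S)\ge\frac\theta{C_*+\theta}-C_*\sigma_n .
\]
Since $\theta\ge\sqrt{\Theta/2}-\sigma_n$, the lower bound follows.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}
\begin{proof}
We first treat the start \eqref{start} and finite limits $z$ or $\lambda$. Then $K=O(n^{4/5})$ in case (i) and $K=o(n^{4/5})$ in cases (ii) and (iii). In particular, $\ell\to\infty$. Put $\delta=\ell\eta$, which tends to $0$.

\emph{Step 1: removing the drift.} For $z=X_S$, Lemma~\ref{L:mom}(i) gives $\E\int|b(Y_t)-\hat b(t)|^2\dd t\le C\delta$. By \eqref{idX} and \eqref{G3}, $\tv(\Psi(X_S),\cN(\Sigma_0))\to0$.

The algorithm may have infinite variance, so we argue in probability. Assumption~\ref{A2} holds for some $q\in(1,2)$ in every case. The Doob and von Bahr--Esseen inequalities give
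\[
\E\max_{k\le n}\Big|\sum_{i\le k}\sqrt\eta\,U_i\Big|^q\le Cn\eta^q\to0 .
\]
The partial sums of the $\sqrt\eta\,\zeta_i$ can be realized as values of a Brownian motion. Gronwall's lemma then shows that $\max_{k\le n}|y_k|$ is bounded in probability. Using the uniform continuity of Brownian paths, we conclude that
\[
\Omega_n:=\max\{|y_i-y_k|:-1\le i,k\le n,\ |i-k|\le2\ell\}\to0\quad\text{in probability}.
\]
Each slope $v_j$ with $j\ge1$ is an average of the momenta over the $j$-th gap. Hence $|u_k|\le C\sqrt\eta\,\Omega_n$ for $k\ge1$, and $\sum_{k<n}|u_k|^2\to0$ in probability.

Choose $\varepsilon_n\to0$ with $\PP(\sum_k|u_k|^2>\varepsilon_n^2)\to0$. The sequence $\tilde u_k=u_k\mathbf 1\{\sum_{i\le k}|u_i|^2\le\varepsilon_n^2\}$ is predictable. Define
\[
\frac{\mathrm d\tilde\PP}{\mathrm d\PP}=\exp\Big(-\sum_{k<n}\langle\tilde u_k,\zeta_k\rangle-\frac12\sum_{k<n}|\tilde u_k|^2\Big).
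\]
Pinsker's inequality gives $\tv(\PP,\tilde\PP)\le\varepsilon_n/2$. Under $\tilde\PP$ and given $\cF_{k-1}$, the variables $\zeta_k+\tilde u_k,\xi_k^1,\dots,\xi_k^N$ have the original joint law of $\zeta_k,\xi_k^1,\dots,\xi_k^N$. Thus $(\zeta_k+\tilde u_k,U_k)$ is admissible under $\tilde\PP$. It satisfies the hypotheses of Lemma~\ref{L:lind}, and under Assumption~\ref{A4} those of Lemma~\ref{L:kick}. Let $O$ be the corresponding vector \eqref{O}, with its law under $\tilde\PP$. By \eqref{idx},
\begin{equation}\label{reduced}
\TV(S)=\tv(O,\cN(\Sigma_0))+o(1).
\end{equation}

\emph{Step 2: the Gaussian limit.} The diagonal and off-diagonal entries of $\Sigma_\kappa/\delta$ are
\begin{equation}\label{entries}
\frac23+\frac{2\kappa^2}{\ell^2}\qquad\text{and}\qquad\frac16-\frac{\kappa^2}{\ell^2},
\end{equation}
except that the first diagonal entry is halved. Let $\vartheta_i=(i-\frac12)\pi/K$ for $1\le i\le K$. Substituting the vectors $(\cos j\vartheta_i)_{0\le j<K}$ shows that the eigenvalues of $\Sigma_0^{-1}\Sigma_\star$ are $1+\epsilon_i$, where
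\[
\epsilon_i=\frac1{\ell^2}\cdot\frac{1-\cos\vartheta_i}{2+\cos\vartheta_i}.
\]
The averages of $(2+\cos\vartheta)^{-1}$ and $(2+\cos\vartheta)^{-2}$ over $[0,\pi]$ are $3^{-1/2}$ and $2\cdot3^{-3/2}$. Therefore
\[
\frac1\pi\int_0^\pi\Big(\frac{1-\cos\vartheta}{2+\cos\vartheta}\Big)^2\dd\vartheta=1,\qquad\text{and so}\qquad\sum_i\epsilon_i^2\sim\frac K{\ell^4}.
\]
Under $\cN(\Sigma_0)$, the density $\mathcal L$ of $\cN(\Sigma_\star)$ satisfies
\[
\log\mathcal L=\frac12\sum_{i=1}^K\Big(\frac{\epsilon_i}{1+\epsilon_i}|g_i|^2-d\log(1+\epsilon_i)\Big),
\]
with independent standard Gaussian vectors $g_i\in\R^d$. Suppose that $\sqrt{dK}/(4\ell^2)\to z<\infty$. Since $\max_i\epsilon_i\to0$, the central limit theorem shows that $\log\mathcal L$ converges to the normal law with mean $-4z^2$ and variance $8z^2$. With $\Phi$ the standard normal distribution function, it follows that
\begin{equation}\label{erf}
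\tv(\cN(\Sigma_\star),\cN(\Sigma_0))=\E(1-\mathcal L)_+\to2\Phi(\sqrt2z)-1=\erf(z).
\end{equation}

\emph{Step 3: the gradient noise.} In case (i) with $q>5/3$, we may assume $q<2$. Lemma~\ref{L:lind} gives $\tv(O,\cN(\Sigma_\star))\le Cn^{1-3q/5}\to0$. In case (i) with $\alpha=5/3$, we have $\lambda_n=O((\log K)^{-5/6})$, and this distance tends to $0$ by Lemma~\ref{L:kick}. In case (iii) it tends to $0$ by Lemma~\ref{L:lind}. In case (ii) it tends to $1-\mathrm e^{-\lambda}$ by Lemma~\ref{L:kick}. Since $z=0$ in cases (ii) and (iii), the three assertions follow from \eqref{reduced} and \eqref{erf}.

\emph{Step 4: the remaining cases.} If $y_0=\bar y$, then $\zeta_0$ is absent from \eqref{idx}. We change the measure only for $k\ge1$, and the Gaussian part of $O$ becomes $a_0\otimes u_0+\sum_{k\ge1}a_k\otimes\zeta_k$. Its distance to $\cN(\Sigma_\star)$ tends to $0$ by \eqref{G1} and \eqref{G2}, because $u_0\to0$ and $|\Sigma_\star^{-1/2}a_0|^2\le6/\ell$ by Lemma~\ref{L:mat}. The proof of Lemma~\ref{L:lind} does not use $\zeta_0$, and in Lemma~\ref{L:kick} the Gaussian part is independent of the $U_k$. The limits are therefore unchanged.

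Suppose finally that $z=\infty$ in (i), or $\lambda=\infty$ in (ii). Regard the relevant parameter, $\sqrt d\,K^{5/2}/(4n^2)$ or $\lambda_n$, as a function of $K$ for given $n$. Choose real numbers $K^\circ\to\infty$ at which it takes a prescribed positive value. Then $K/K^\circ\to\infty$. Keeping every $\lfloor K/K^\circ\rfloor$-th checkpoint gives a schedule of the form \eqref{regime} with $(1+o(1))K^\circ$ checkpoints, and does not increase the distance. Since the prescribed value can be arbitrarily large, $\TV(S)\to1$.
\end{proof}

\subsection{Proofs of Corollaries \ref{C1} and \ref{C2}}
\begin{proof}[Proof of Corollary \ref{C1}]
Since $q>2$, we have $\cE_n\to0$, and Theorem~\ref{T2} gives the criterion. For a schedule with $K$ checkpoints, $w_j^2\ge16(\ell_j+\ell_{j+1})^{-4}$ and $\sum_{j<K}(\ell_j+\ell_{j+1})\le3n$. Jensen's inequality gives $\Theta\ge16K^5/(3n)^4$. Equal spacing $\ell=\lfloor n/K\rfloor$ gives $\Theta=K/\ell^4$, which is of the same order.

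In a schedule of $K$ pairs, a pair starting at $n_j$ has $w_j=1/\ell_j$. These $\ell_j$ sum to at most $n$, so $\Theta\ge K^3/n^2$. The pairs $\{i\ell-1,i\ell\}$, $1\le i\le K$, give $\Theta\le2K/(\ell-1)^2$, again of the same order.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
Assumption~\ref{A3} holds with $\omega=4$, and $\cE_\infty=O(k_0^{1/2-\nu})$. Up to constants depending on $p$, the gap $\ell_j$ equals $\ell j^{p-1}$, and $\Theta$ equals $\ell^{-4}\sum_jj^{4-4p}$. This series converges exactly when $p>5/4$. Theorem~\ref{T2} gives both limits.
\end{proof}

\appendix

\section{Supporting Lemmas}\label{a:A}

We use three known estimates. The first is Pinsker's inequality for a shift: if $Z$ is a standard Gaussian vector, then
\begin{equation}\label{G1}
\tv(Z+h,Z)\le|h|/2 .
\end{equation}
The second is \cite[Theorem 1.1]{DMR}: if $Z'$ is centered Gaussian with positive definite covariance $I+\Gamma$, then
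\begin{equation}\label{G2}
\tfrac1{100}\min\{1,\|\Gamma\|_{\rm HS}\}\le\tv(Z',Z)\le\tfrac32\|\Gamma\|_{\rm HS}.
\end{equation}
The third concerns a process $u$ that is progressively measurable for the filtration $\sigma(W)\vee\sigma(B_s,s\le t)$:
\begin{equation}\label{G3}
\tv\Big(\Big(B+\int_0^\cdot u\dd t,\,W\Big),(B,W)\Big)\le\frac12\Big(\E\int|u|^2\dd t\Big)^{1/2}.
\end{equation}
Indeed, the relative entropy of the first law with respect to the second is at most $\frac12\E\int|u|^2\dd t$, by \cite[Proposition 1]{Leh13} applied conditionally on $W$. Pinsker's inequality gives \eqref{G3}.

\begin{lemma}\label{L:mat}
In the regime \eqref{regime}, put $p_k=\Sigma_\star^{-1/2}a_k$. Then $\sum_kp_kp_k^\top=I_K$, and
\[
|p_k|^2\le6/\ell,\qquad|\langle p_k,p_{k'}\rangle|\le C(5/6)^{|k-k'|/\ell}|p_k||p_{k'}| .
\]
If $\ell\to\infty$, then $n^{-1}\sum_k(\ell|p_k|^2)^{\alpha/2}\to c_\alpha$.
\end{lemma}
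\begin{proof}
The first identity is \eqref{trap}. The matrix $H=\Sigma_\star/(\ell\eta)$ has nonnegative entries and row sums at most $1$, by \eqref{entries}. Together with Lemma~\ref{L:cov}(i), this places its spectrum in $[1/6,1]$. Since $H$ is tridiagonal, the series $H^{-1}=\sum_{r\ge0}(I-H)^r$ gives $|(H^{-1})_{ij}|\le6(5/6)^{|i-j|}$. For $1\le k=(j+u)\ell<n$ with $j$ an integer and $0\le u<1$, the vector $a_k/\sqrt\eta$ has entry $1-u$ in place $j$, entry $u$ in place $j+1$ if $j+1<K$, and no others. The two inequalities follow.

The same series shows that, as $\ell\to\infty$ and away from both ends, the entries of $H^{-1}$ approach those of the inverse of the doubly infinite tridiagonal matrix with entries $\frac16,\frac23,\frac16$. Multiplication shows that this inverse has entries $\sqrt3(\sqrt3-2)^{|i-j|}$. Uniformly for $\sqrt K\le j\le K-\sqrt K$, we therefore have
\begin{align*}
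\ell|p_k|^2&=\sqrt3\big((1-u)^2+u^2+2(\sqrt3-2)u(1-u)\big)+o(1)\\
&=\sqrt3-6(\sqrt3-1)u(1-u)+o(1).
\end{align*}
A Riemann sum gives the limit.
\end{proof}

\section{Proofs of Auxiliary Lemmas}\label{a:B}

\subsection{Proof of the Moments Estimates}
\begin{proof}[Proof of Lemma \ref{L:mom}]
We use a simpler variant of the Lyapunov function in \cite{GWXY}, namely $\cV(m,x)=f(x)+\frac14|m+\gamma x|^2+\frac14|m|^2$. Its gradient is $C$-Lipschitz, $c|y|^2\le\cV(y)\le C(1+|y|^2)$, and
\[
\langle\nabla_m\cV,b\rangle+\langle\nabla_x\cV,m\rangle=-\frac\gamma2\big(|m|^2+\langle x,\nabla f(x)\rangle\big)\le-c\cV+C .
\]
The generator $\mathcal A$ of \eqref{uld} therefore satisfies $\mathcal A\cV\le-c\cV+Cd$ and $\mathcal A\cV^2\le-c\cV^2+Cd^2$. It\^o's formula and Gronwall's lemma give the second and fourth moment bounds for $Y$. For the algorithm, Taylor's formula gives
\[
\E[\cV(y_k)|\cF_{k-1}]\le(1-c\eta_k+C\eta_k^2)\cV(y_{k-1})+Cd\eta_k .
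\]
For small $\eta_1$, induction yields $\E\cV(y_k)\le CD$. The bounds on increments now follow directly from \eqref{sgdm}, \eqref{uld} and \eqref{start}.

The diffusion is strong Feller and has an almost everywhere positive transition density \cite[Section 1]{Wu}. Hence compact sets are petite for a skeleton chain. By \cite[Theorem 6.1]{MT}, this property and the bound on $\mathcal A\cV$ imply that there is an invariant law $\pi$ with
\[
|\E_y\psi(Y_t)-\pi(\psi)|\le C_*\mathrm e^{-c_*t}(1+|y|^2)\qquad\text{whenever }|\psi|\le1+|\cdot|^2 .
\]
The covariance bound follows by conditioning at the earlier time and using the fourth moments.
\end{proof}

\subsection{Proofs of the Lemmas for Changes of Slope}
\begin{proof}[Proof of Lemma \ref{L:id}]
A slope of $X_S$ is the average of $M$ over a gap. Integration by parts gives $\Delta_jX_S=\int\phi_j\dd M$, which is the first identity in \eqref{idX}. Next, $\Delta_jR_S=-\int\phi_j'\dd R$. We insert \eqref{R} and use $\int\phi_j'R\dd t=-\int\phi_j\dd R$ to obtain the second identity.

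The affine interpolation of $(x_k)$ has velocity $m_k$ on $[t_k,t_{k+1})$. The same integration by parts gives $\Delta_jx_S=\sum_{k=0}^{n-1}\phi_j(t_k)(m_k-m_{k-1})$. On each step, $\hat b$ is constant and $\phi_j$ is affine, so
\[
\int\phi_j\hat b\dd t=\phi_j(0)\,\eta_0\,b(\bar y)+\frac12\sum_{k=1}^{n-1}\phi_j(t_k)\int_{t_{k-1}}^{t_{k+1}}\hat b\dd t .
\]
Subtracting gives \eqref{idx}. Before time $t_{k+1}$, the function $\hat b$ depends only on $x_1,\dots,x_k$, which are $\cF_{k-1}$-measurable.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:cov}]
(i) Let $g$ be affine on an interval of length $r$, with end values $g_0$ and $g_1$. On this interval,
\[
\int g^2=\frac r3(g_0^2+g_0g_1+g_1^2)\ge\frac r6(g_0^2+g_1^2),\qquad\int\Big(g^2+\frac{r^2}6(g')^2\Big)=\frac r2(g_0^2+g_1^2).
\]
Let $g$ be a linear combination of the $\phi_j$. Summing the first relation over the gaps gives the bound on $\Sigma_0$. Summing the second over the steps gives \eqref{trap}.

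(ii) We have $\E|R_t|^2=d\kappa^2\beta^2\int_0^t\mathrm e^{-2(t-s)}\eta(s)^2\dd s$. This gives the monotonicity and the bound $\int\E|R_t|^2\dd t\le Cd\sum_{k\le n}\eta_k^3$. Equation \eqref{R} and It\^o's isometry give \eqref{Rinc}. In the same way,
\[
\E|Q_j|^2\le C\tau_j\int_{s_{j-1}}^{s_{j+1}}\E|R_t|^2\dd t+Cd\,\tau_j(e_j+e_{j+1}).
\]
Dividing by $\tau_j$ and summing proves \eqref{Rsmall}.

(iii) By \eqref{steps}, all steps in the support of $\phi_j$ are comparable to one number $\bar\eta$. Hence $\int(\phi_j')^2\eta^2\dd t\asymp\bar\eta(\ell_j^{-1}+\ell_{j+1}^{-1})=\bar\eta(\ell_j+\ell_{j+1})w_j\asymp\tau_jw_j$.
\end{proof}

\subsection{Proofs of the Lemmas for the Gradient Noise}
A centered perturbation of a Gaussian vector is visible only at second order. This fact was used for stochastic gradients in \cite{DNR,PW}, and it drives the next two proofs.

\begin{proof}[Proof of Lemma \ref{L:ent}]
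Replacing each $U_k$ by $\bar U_k=U_k\mathbf 1_{\{|U_k|\le1\}}$ costs at most $\sum_k\PP(|U_k|>1)$. Work conditionally on $\cF_{k-1}$, and let $\bar U_k'$ be an independent copy of $\bar U_k$. Since $U_k$ is centered, $|\E\bar U_k|\le\varepsilon_k$. The $\chi^2$-divergence of $\zeta_k+\bar U_k$ from $\zeta_k$ is
\[
\E\,\mathrm e^{\langle\bar U_k,\bar U_k'\rangle}-1\le|\E\bar U_k|^2+\E\langle\bar U_k,\bar U_k'\rangle^2\le2\varepsilon_k^2,
\]
because $\mathrm e^s\le1+s+s^2$ for $|s|\le1$. This also bounds the relative entropy. Translation by $u_k$ adds $\langle u_k,\E\bar U_k\rangle+|u_k|^2/2$ to that entropy, so the total is at most $3\varepsilon_k^2+|u_k|^2$. By the chain rule and convexity, the relative entropy of the whole sequence is at most $\sum_k(3\varepsilon_k^2+\E|u_k|^2)$. Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:lind}]
We insert the $U_k$ one at a time, as in Lindeberg's method. Put $O_k=\sum_{i=0}^na_i\otimes\zeta_i+\sum_{i\le k}a_i\otimes U_i$, where $\zeta_n$ is an additional independent standard Gaussian vector. Fix $1\le k<n$. Let $j\ell$ be the first checkpoint at or after $k$, and put $r=j\ell-k+1$. The numbers
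\[
c_i=\frac{2(2r-1-3i)}{r(r+1)},\qquad0\le i<r,
\]
satisfy $\sum c_i=1$, $\sum ic_i=0$ and $\sum c_i^2=c_0\le4/r$. The vectors $a_k,\dots,a_{k+r-1}$ form an arithmetic progression, so $a_k=\sum_ic_ia_{k+i}$. Adding $a_k\otimes v$ to $O_{k-1}$ thus has the same effect as shifting each $\zeta_{k+i}$ by $c_iv$. This shift has norm at most $2|v|/\sqrt r$.

For measurable $g$ with $|g|\le1$, put $\Upsilon(v)=\E[g(O_{k-1}+a_k\otimes v)|\cF_{k-1}]$. Differentiating the Gaussian density gives $|\nabla\Upsilon|\le2/\sqrt r$ and $\|\nabla^2\Upsilon\|_{\rm op}\le4/r$. Therefore
\[
|\Upsilon(v)-\Upsilon(0)-\langle\nabla\Upsilon(0),v\rangle|\le4\min\{|v|/\sqrt r,\ |v|^2/r\}\le4r^{-q/2}|v|^q .
\]
The vectors $\zeta_k,\dots,\zeta_n$ are independent of $\cF_{k-1}\vee\sigma(U_k)$, so $\E g(O_k)=\E\Upsilon(U_k)$. The linear term has mean zero. Hence $\tv(O_k,O_{k-1})\le Cr^{-q/2}\eta^{q/2}$. Summing over $k$ gives the bound $CK\ell^{1-q/2}\eta^{q/2}\le CK^{q/2}n^{1-q}$.
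\end{proof}

The last proof uses the truncated second moment method of sparse signal detection; see \cite{Ing,DJ} for that problem and its threshold $\sqrt{2\log K}$.

\begin{proof}[Proof of Lemma \ref{L:kick}]
Since $\lambda_n$ is bounded, $\ell\to\infty$. After multiplication by $\Sigma_\star^{-1/2}$, we must compare a standard Gaussian vector $Z$ with $Z+\sum_{1\le k<n}p_k\otimes U_k$. Put
\[
V_k=U_k/\sqrt\ell,\qquad r_0=(\log K)^{-4},\qquad\mu=\lambda_n(2\log K)^{\alpha/2}/c_\alpha\le C(\log K)^{\alpha/2}.
\]
As $N$ is fixed, $\PP(|\sum_{i\le N}\xi^i|>r)\sim NAr^{-\alpha}$. Also $\eta/\ell\sim TK/n^2$. Therefore
\begin{equation}\label{tail}
n\PP(|V_k|>r)\le C\mu r^{-\alpha}\quad(r>0),\qquad n\PP(|V_k|>r)\sim\mu r^{-\alpha}\quad\text{uniformly in }r\ge r_0 .
\end{equation}

\emph{Small terms.} Let $\bar V_k=V_k\mathbf 1_{\{|V_k|\le r_0\}}$. By \eqref{tail} and $\E V_k=0$, we have $n\E|\bar V_k|^2\le C\mu r_0^{2-\alpha}$ and $n|\E\bar V_k|\le C\mu r_0^{1-\alpha}$. Lemma~\ref{L:mat} gives $\sum_k|p_k|^2\le K$ and $|\sum_{1\le k<n}p_k|^2\le n$. Hence
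\[
\E\Big|\sqrt\ell\sum_kp_k\otimes\bar V_k\Big|^2\le C\mu r_0^{2-\alpha}+C\mu^2r_0^{2-2\alpha}/K\to0,
\]
since $2-\alpha\ge1/3$. By \eqref{G1}, applied conditionally on all the $U_k$, these terms can be deleted at cost $o(1)$.

Call each remaining term $p_k\otimes U_k$ a \emph{kick} at site $k$. A site carries a kick with probability $\pi_0$, where $n\pi_0\le C(\log K)^8$. At cost $n\pi_0^2\to0$, we may give each site a Poisson number of independent kicks with mean $\pi_0$. The kicks then form a Poisson process independent of $Z$. By \eqref{tail} and Lemma~\ref{L:mat}, for every $s>0$,
\begin{equation}\label{count}
\E\,\#\{\text{kicks }g:|g|^2>2s\log K\}\sim\frac{\mu}{(2s\log K)^{\alpha/2}}\cdot\frac1n\sum_k(\ell|p_k|^2)^{\alpha/2}\to\lambda s^{-\alpha/2}.
\end{equation}
Fix $0<\varepsilon<1/2$. Call a kick $g$ \emph{weak} if $|g|^2\le2(1-\varepsilon)\log K$, and \emph{strong} otherwise. Call two kicks \emph{near} if their sites differ by at most $\ell(\log K)^2$. For kicks that are not near, Lemma~\ref{L:mat} gives
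\begin{equation}\label{far}
|\langle g,g'\rangle|\le CK^{-2}|g||g'| .
\end{equation}

\emph{Weak kicks.} Given their number, the weak kicks are independent and identically distributed, and independent of the strong ones. For large $K$, a kick at any given site is weak with probability at least $1/2$, by \eqref{tail} and $\ell|p_k|^2\le6$. So a weak kick $g$ falls on any given site with probability at most $C/n$. Two independent weak kicks are near with probability at most $C(\log K)^2/K$.

The density of $Z+g$ with respect to the law of $Z$ is $\mathcal L=\E_g\,\mathrm e^{\langle g,Z\rangle-|g|^2/2}$. Let $\bar{\mathcal L}$ be the same average, restricted to the event $\langle g,Z\rangle\le|g|^2+\frac\varepsilon2\log K$. A Gaussian change of measure and the Gaussian tail bound give $1-\E\bar{\mathcal L}\le K^{-\varepsilon^2/16}$. On the restricted event, the exponential is at most $K^{1-\varepsilon/2}$.

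Write $\bar{\mathcal L}^2$ as an average over two independent weak kicks $g,g'$, and integrate over $Z$. A near pair contributes at most $K^{1-\varepsilon/2}$. Any other pair contributes at most $\mathrm e^{\langle g,g'\rangle}\le1+C/K$, by \eqref{far}. Thus $\E\bar{\mathcal L}^2\le1+C(\log K)^2K^{-\varepsilon/2}$. For large $K$ it follows that
\[
\E|\mathcal L-1|\le(1-\E\bar{\mathcal L})+\big(\E\bar{\mathcal L}^2-1+2(1-\E\bar{\mathcal L})\big)^{1/2}\le CK^{-\varepsilon^2/32}.
\]
By independence, the weak kicks can be deleted one at a time. The total cost is at most $C(\log K)^8K^{-\varepsilon^2/32}\to0$.

\emph{Strong kicks.} Let $Z'$ be $Z$ plus the sum of the strong kicks. We have shown that $\tv(O,\cN(\Sigma_\star))=\tv(Z',Z)+o(1)$. Since $Z'=Z$ when there is no strong kick, \eqref{count} gives
\[
\limsup\tv(Z',Z)\le1-\exp\big(-\lambda(1-\varepsilon)^{-\alpha/2}\big).
\]

For the lower bound, let $E_j$ be the span of the $p_k$ with $(j-1)\ell<k\le j\ell$. It has dimension at most $2$. Let $\Pi_j$ be the orthogonal projection onto $E_j\otimes\R^d$, and consider the set
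\[
\mathcal B=\Big\{v:\max_{j\le K}|\Pi_jv|^2>2(1+\varepsilon)\log K\Big\}.
\]
The tail bound for $\chi^2_{2d}$ and a union bound give $\PP(Z\in\mathcal B)\to0$.

By \eqref{tail}, the expected number of strong kicks at a site is at most $C/n$, and the expected number of kicks of norm above $\log K$ tends to $0$. So with probability tending to $1$, there are at most $\log K$ strong kicks, no two of them are near, and all have norm at most $\log K$. Suppose that this holds and that some kick $g$ has $|g|^2>2(1+2\varepsilon)\log K$. By \eqref{far},
\[
\langle Z',g/|g|\rangle=|g|+\langle Z,g/|g|\rangle+o(1).
\]
Given the kicks, the middle term on the right is standard Gaussian. Since $g$ lies in some $E_j\otimes\R^d$, we have $Z'\in\mathcal B$ with conditional probability tending to $1$. By \eqref{count},
\[
\liminf\tv(Z',Z)\ge1-\exp\big(-\lambda(1+2\varepsilon)^{-\alpha/2}\big).
\]
Letting $\varepsilon\to0$ completes the proof.
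\end{proof}

\end{document}
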